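# Scale-Invariant Unconstrained Online Learning with a Comparator-Dependent Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online linear prediction with unconstrained instances and comparator, using algorithms whose predictions are unchanged by invertible linear maps of the instances. The regret bound of Kotłowski (2017) for this problem contains an overhead $\Gamma_T$, a weighted sum of online leverage scores. It is the same for all comparators, and it can be linear in the horizon merely because the instances grow in length. We replace it, up to a constant factor, by $\gamma\log(1+\Gamma_T/\gamma)\le\Gamma_T$, where $\gamma$ is an invariant effective dimension that weighs each trial by the comparator's prediction. A lower bound shows that the new guarantee is minimax optimal up to a constant factor, already in two dimensions. We also bound $\gamma$ in terms of the directions of the instances alone, which removes the dependence of the overhead on their norms. On some sequences the regret drops from $\Omega(T)$ to $O(\sqrt{T\log T})$.

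**Keywords:** online learning, scale invariance, unconstrained comparator, leverage scores, minimax regret.

## 1. Introduction

In each trial $t=1,\dots,T$ of online linear prediction, a learner sees an instance $x_t\in\mathbb R^d$, outputs a number $\hat y_t$, and pays a convex Lipschitz loss. Its regret is its excess loss over the predictions $x_t^\top u$ of a comparator $u\in\mathbb R^d$. When neither the instances nor the comparator are constrained, an invertible map $x_t\mapsto Ax_t$ leaves the set of competing prediction sequences unchanged. An algorithm is *scale-invariant* if its own predictions are unchanged as well.

Let $S_t=\sum_{s\le t}x_sx_s^\top$, and let $\lambda_t=x_t^\top S_t^\dagger x_t$ be the online leverage score of $x_t$. Let $g_t\in[-1,1]$ be the loss derivative, and put $\|u\|_{S_T}^2=\sum_t(x_t^\top u)^2$. For every $\alpha>9/8$, Kotłowski (2017) gave a scale-invariant algorithm with

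$$
\mathrm{regret}_T(u)\le\|u\|_{S_T}\sqrt{\alpha\log\big(1+\alpha\|u\|_{S_T}^2\big)+\Gamma_T}+1,
\qquad \Gamma_T=\sum_{t=1}^Tg_t^2\lambda_t. \tag{1}
$$

(The arXiv statement has a factor $\log\alpha$ in front of $\Gamma_T$. We quote the form that its derivation gives.) A result of Luo et al. (2016) bounds the overhead by

$$
\Gamma_T=O\Big(r^2\log\Big(2+\frac{\sum_t\|x_t\|^2}{\lambda^*}\Big)\Big), \tag{2}
$$

where $r$ is the rank of $S_T$ and $\lambda^*$ is the least nonzero eigenvalue of any $S_t$.

Kotłowski also proved that some overhead is unavoidable for $d\ge2$. However, $\Gamma_T$ is often far more than is needed. If scalar instances double in every trial and $|g_t|=1$, then $\Gamma_T\ge3T/4$, although his coordinate-wise algorithm handles this case with a logarithmic overhead. The reason is that $\Gamma_T$ charges for every trial of high leverage, even when the comparator predicts almost zero on it.

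We therefore weigh each trial by the comparator's prediction, and define the *effective dimension*

$$
\gamma_T(u)=\frac{\big(\sum_t\sqrt{\lambda_t}\,|x_t^\top u|\big)^2}{\sum_t(x_t^\top u)^2}. \tag{3}
$$

Our main result (Theorem 7) is a scale-invariant algorithm which, for any chosen $\alpha>1$ and with no assumption on the data, satisfies

$$
\mathrm{regret}_T(u)\le\|u\|_{S_T}\sqrt{\alpha\log\big(1+4\alpha\|u\|_{S_T}^2\big)+c_\alpha\,\gamma_T(u)\log\Big(1+\frac{\Gamma_T}{\gamma_T(u)}\Big)}+1 .
$$

Since $\gamma\log(1+\Gamma/\gamma)\le\Gamma$, this implies (1) up to constants. The old overhead now appears only under a logarithm. The bound is optimal up to a constant factor as a function of $\|u\|_{S_T}$, $\gamma_T(u)$ and $\Gamma_T$ (Theorem 5).

Unlike $\Gamma_T$, the effective dimension can be bounded without reference to the lengths of the instances (Section 5). Each row of the table below holds for all comparators and all lengths. In each row, suitable lengths make $\Gamma_T$ linear in $T$.

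| Directions of the instances | Bound on $\gamma_T(u)$ |
|---|---|
| at most $N$ unknown lines | $4N$ |
| independent subsets have singular values at least $1/\kappa$ | $O(r^2\log(\kappa T))$ |
| i.i.d. directions of a centered Gaussian with any covariance | $O(d\log(dT))$, with high probability |

The algorithm has closed-form updates and takes $O(d^2+td+t\log t)$ time in trial $t$. A variant takes $O(d^2\log t)$ time, and its bound exceeds $\|u\|_{S_T}\sqrt{\gamma_T(u)}$ by $\sqrt d$ and logarithmic factors (Theorem 8).

### 1.1 Related work

Invariance under rescaling of individual features was studied by Ross et al. (2013), Kotłowski (2017), Kempka et al. (2019), and Mhammedi and Koolen (2020). These bounds measure the comparator feature by feature, so they can be arbitrarily large for a given value of $\|u\|_{S_T}$. Mhammedi and Koolen also give a full-matrix algorithm, with restarts that remove the ratio between the largest and the first input. Its bound contains $\|u\|\max_t\|x_t\|$, which is not invariant under general linear maps.

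Full invariance was considered by Luo et al. (2016), Kotłowski (2017), and Cutkosky (2020, Theorem 13). Cutkosky measures the comparator through the gradients rather than the instances, a refinement we do not pursue. All three bounds contain an overhead of the type (2), common to all comparators. Woodruff and Yasuda (2022) sharpen the bound on $\sum_t\lambda_t$ for bounded integer inputs. Our result is of use when this sum is itself large.

Chen et al. (2026) study the related problem of scale-invariant bounds for self-normalized martingales and for the square loss. They obtain a logarithmic bound for $d=1$, an impossibility result for $d\ge2$, and positive results when the instances have bounded conditional densities with respect to a fixed measure. That condition excludes adversarially chosen lengths. Our guarantee holds for every sequence.

Several of our tools are borrowed:

- Gaussian potentials and regret–reward duality come from McMahan and Orabona (2014) and Orabona and Pál (2016).
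- Learning a betting fraction with an inner online algorithm is due to Cutkosky and Orabona (2018) and Cutkosky and Sarlós (2019).
- Combining algorithms by adding their predictions is due to Cutkosky (2019).
- The identity behind Section 3 is the summation by parts used for the matrix Kronecker lemma (Anderson and Moore, 1976).

To our knowledge, the resulting reduction to one learner per instance, the quantity (3), and the bounds stated in terms of it are new.

## 2. Problem Setup

In trial $t$ the learner receives $x_t\in\mathbb R^d$, predicts $\hat y_t$, receives $y_t$, and pays $\ell(y_t,\hat y_t)$. The loss is convex and $1$-Lipschitz in its second argument. Our algorithms predict $0$ when $x_t=0$, so their predictions can always be written as $x_t^\top w_t$ with $w_t$ depending on $x_t$. The horizon is unknown.

With $g_t\in[-1,1]$ a subderivative of the loss at $\hat y_t$, convexity gives

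$$
\mathrm{regret}_T(u)=\sum_t\big(\ell(y_t,\hat y_t)-\ell(y_t,x_t^\top u)\big)\le R_T(u):=\sum_tg_t(\hat y_t-x_t^\top u).
$$

Our upper bounds are on $R_T(u)$ and hold for arbitrary $g_t\in[-1,1]$. Our lower bounds use the linear losses $g_t\hat y$, for which the two quantities agree.

When $T$ and $u$ are fixed, we abbreviate

$$
p_t=x_t^\top u,\qquad U=\|u\|_{S_T},\qquad \Lambda=\sum_t\sqrt{\lambda_t}\,|p_t|,\qquad
\gamma=\frac{\Lambda^2}{U^2},\qquad \Delta=\gamma\log\Big(1+\frac{\Gamma_T}{\gamma}\Big).
$$

If $U=0$ we set $\gamma=1$. Multiplying $u$ by a nonzero scalar changes neither $\gamma$ nor $\Delta$. The function $\gamma\log(1+\Gamma/\gamma)$ is nondecreasing in both arguments.

For a positive semi-definite $S$ and $v\in\mathrm{range}(S)$ we will often use

$$
v^\top S^\dagger v=\max_w\{2v^\top w-w^\top Sw\}. \tag{4}
$$

Thus $v^\top S^\dagger v$ cannot increase when $S$ increases. In particular, deleting earlier instances cannot decrease a leverage score.

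## 3. Instance-wise Decomposition

A coordinate-wise algorithm runs one scalar learner per feature. Features have no invariant meaning, so we run one scalar learner per *instance*. Learner $s$ starts in trial $s$, and its target is the number $p_s$.

### 3.1 Motivation

For $s\le t$ define $z_{t,s}=x_t^\top S_t^\dagger x_s$, so that $z_{t,t}=\lambda_t$.

**Lemma 1.** *The numbers $z_{t,s}$ are unchanged by invertible linear maps of the instances. Moreover:*

*(i) $p_t=\sum_{s\le t}z_{t,s}\,p_s$ for every comparator.*

*(ii) $\sum_{s\le t}z_{t,s}^2=\lambda_t\le1$.*

*(iii) If $v\in\mathrm{range}(S_\tau)$, then $\sum_{t>\tau}(x_t^\top S_t^\dagger v)^2\le v^\top S_\tau^\dagger v$. In particular, $\sum_{t\ge s}z_{t,s}^2\le2\lambda_s$.*

The proof is in Appendix A. Parts (i) and (ii) give $|p_t|\le\sqrt{\lambda_t}\,U$. Hence $U^2\le U\Lambda$, so $\gamma\ge1$. The Cauchy–Schwarz inequality also gives $\gamma\le\sum_t\lambda_t$.

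Suppose we predict $\hat y_t=\sum_{s\le t}z_{t,s}a_{t,s}$ for some coefficients $a_{t,s}$. By (i),

$$
R_T(u)=\sum_{s=1}^T\ \sum_{t=s}^Tg_tz_{t,s}(a_{t,s}-p_s). \tag{5}
$$

Each inner sum is the regret of a scalar problem. By (iii), the squared inputs of problem $s$ sum to at most $2\lambda_s$, whatever instances arrive later. *The scale of each problem is therefore known at the moment it starts.* Its regret should be about $\sqrt{\lambda_s}|p_s|$, and these terms add up to $\Lambda$.

To pass from potentials to regret we use a slight strengthening of Lemma 18 of Orabona and Pál (2016).

**Lemma 2.** *For $a\ge0$ and $c,\alpha>0$,*

$$
\sup_{x\ge0}\big\{ax-c\,(e^{x^2/(2\alpha)}-1)\big\}\le a\sqrt{\alpha\log(1+\alpha a^2/c^2)}.
$$

### 3.2 The algorithm

We first describe the learner for a single problem. We state it in $\mathbb R^n$, because Theorem 8 needs the vector case.

**Lemma 3.** *Let $\zeta_1,\zeta_2,\ldots\in\mathbb R^n$ satisfy $\sum_t\zeta_t\zeta_t^\top\preceq I$, and let $\epsilon_1\ge\epsilon_2\ge\dots>0$. Put $m_t=-\sum_{q\le t}g_q\zeta_q$ and $B_t=I+2\sum_{q\le t}\zeta_q\zeta_q^\top$, and predict*

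$$
b_t=\frac{\epsilon_t}{\sqrt{\det B_t}}\,\exp\Big(\tfrac12m_{t-1}^\top B_t^{-1}m_{t-1}\Big)\,\zeta_t^\top B_t^{-1}m_{t-1}.
$$

*Then for all $T$ and $a\in\mathbb R^n$,*

$$
\sum_{t\le T}g_t(b_t-\zeta_t^\top a)\le\|a\|\sqrt{3\log\Big(1+\frac{3^{n+1}\|a\|^2}{\epsilon_T^2}\Big)}+\sum_{t\le T}\epsilon_tg_t^2\|\zeta_t\|^2 .
$$

Lemmas 2 and 3 are proved in Appendix B. For each $s$ with $x_s\ne0$, we run this learner from trial $s$ on, with $n=1$, inputs $z_{t,s}/\sqrt{2\lambda_s}$ and parameters $2\lambda_s\epsilon_t$. Zero instances contribute nothing to (5) and are left out of all sums over $s$. Adding the predictions gives the following procedure.

> **Algorithm 1: Instance-wise learner**
>
> *Parameters:* $\epsilon_1\ge\epsilon_2\ge\dots>0$.
>
> For $t=1,2,\dots$:
> 1. Receive $x_t$ and compute $z_{t,s}$ for $s\le t$. Set $M_t\leftarrow0$ and $\sigma_t^2\leftarrow2\lambda_t$.
> 2. For each $s\le t$ with $x_s\neq0$, set $\sigma_s^2\leftarrow\sigma_s^2+2z_{t,s}^2$ and
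> $$a_{t,s}\leftarrow\epsilon_t\,(2\lambda_s/\sigma_s^2)^{3/2}\,M_s\,e^{M_s^2/(2\sigma_s^2)}.$$
> 3. Predict $\sum_sz_{t,s}a_{t,s}$ and receive $g_t$.
> 4. Set $M_s\leftarrow M_s-g_tz_{t,s}$ for $s\le t$.

Apply Lemma 3 to problem $s$ with $a=\sqrt{2\lambda_s}\,p_s$, and sum over $s$. By (5) and Lemma 1(ii),

$$
R_T(u)\le\sqrt6\sum_s\sqrt{\lambda_s}\,|p_s|\;\varphi\Big(\frac{\sqrt5\,|p_s|}{\epsilon_T\sqrt{\lambda_s}}\Big)+\sum_t\epsilon_tg_t^2\lambda_t,
\qquad\varphi(x)=\sqrt{\log(1+x^2)}.
$$

The function $\varphi$ is concave on $[0,\infty)$. Indeed, its inverse $\sqrt{e^{y^2}-1}$ is the $\ell_2$ norm of the sequence $(y^k/\sqrt{k!})_{k\ge1}$ of nonnegative convex functions, so the inverse is convex and increasing.

If $U=0$, the first sum vanishes. Otherwise we apply Jensen's inequality with weights $\sqrt{\lambda_s}|p_s|/\Lambda$. The mean argument of $\varphi$ is $\sqrt5\,U^2/(\epsilon_T\Lambda)=\sqrt5\,U/(\epsilon_T\sqrt\gamma)$, and we obtain:

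**Theorem 4.** *Algorithm 1 is scale-invariant, and for every data sequence, horizon and comparator,*

$$
R_T(u)\le U\sqrt{6\gamma\log\Big(1+\frac{5U^2}{\gamma\,\epsilon_T^2}\Big)}+\sum_{t=1}^T\epsilon_tg_t^2\lambda_t .
$$

With $\epsilon_t=t^{-2}$ this already gives $R_T(u)\le U\sqrt{6\gamma\log(1+5T^4U^2)}+2$, a bound free of $\Gamma_T$. It does not yet imply (1), because $\gamma$ multiplies both $\log U$ and $\log T$.

## 4. The Optimal Overhead

We now find the correct joint dependence on $U$, $\gamma$ and $\Gamma_T$.

### 4.1 Lower bound

One might hope to replace $\Gamma_T$ in (1) by $\gamma$ itself. The next result shows that a logarithmic factor must remain.

**Theorem 5.** *Let $d\ge2$, $U>0$ and $6\le\bar\gamma\le\bar\Gamma$. Call a data sequence and a comparator admissible if $\|u\|_{S_T}=U$, $\gamma_T(u)\le\bar\gamma$ and $\Gamma_T\le\bar\Gamma$.*

*(a) For every algorithm there is an admissible pair with*

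$$
\mathrm{regret}_T(u)\ge\tfrac1{10}\,U\sqrt{\bar\gamma\log(1+\bar\Gamma/\bar\gamma)}.
$$

*(b) If $U\ge8$ and the algorithm always has $\mathrm{regret}_T(0)\le1$, there is also an admissible pair with $\mathrm{regret}_T(u)\ge\frac14U\sqrt{\log U}$.*

The proof is in Appendix C. Part (b) is the phenomenon found by Streeter and McMahan (2012). We only check that it persists under our constraints.

### 4.2 The algorithm

To match this bound, we use the output of Algorithm 1 to decide what fraction of our wealth to bet. The best parameter is about $\gamma/(\gamma+\Gamma_T)$. It depends on the comparator, so we divide the initial wealth among a geometric grid of values.

> **Algorithm 2: Betting on instance-wise learners**
>
> *Parameter:* $\alpha>1$. Put $\theta=22/(\alpha-1)$.
>
> *Initialization:* for $j=0,1,\dots$, set $W_0^{j}=1$ and create copy $j$ of Algorithm 1 with $\epsilon_t=\theta\max\{2^{-j},t^{-2}\}$.
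>
> For $t=1,2,\dots$:
> 1. Pass $x_t$ to each copy, obtain its prediction $b_t^j$, and set $\beta_t^j=\tanh b_t^j$.
> 2. Predict $\hat y_t=\sum_j2^{-j-1}W_{t-1}^j\beta_t^j$ and compute $g_t$.
> 3. Set $W_t^j=W_{t-1}^j(1-g_t\beta_t^j)$.
> 4. Send the derivative $\tilde g_t^j=(g_t+|g_t|\beta_t^j)/2$ to copy $j$.

All copies with $2^j\ge t^2$ coincide up to trial $t$. Only $O(\log t)$ distinct copies are therefore needed, and the sum in step 2 can be evaluated exactly.

The total wealth $W_t=\sum_j2^{-j-1}W_t^j$ is positive and satisfies

$$
\sum_{t=1}^Tg_t\hat y_t=1-W_T. \tag{6}
$$

**Lemma 6.** *Let $c_\alpha=2\alpha(10\theta+1)$. For every comparator with $U>0$, writing $H=-\sum_tg_tp_t$,*

$$
W_T\ge\frac12\exp\Big(\frac{H^2/U^2-c_\alpha\Delta}{2\alpha}\Big).
$$

The proof is in Appendix D. Put $c=\frac12e^{-c_\alpha\Delta/(2\alpha)}$. By (6), Lemma 6 and Lemma 2,

$$
R_T(u)=1+H-W_T\le1+\sup_{x\ge0}\big\{Ux-ce^{x^2/(2\alpha)}\big\}\le1+U\sqrt{\alpha\log\big(1+4\alpha U^2e^{c_\alpha\Delta/\alpha}\big)} .
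$$

The last logarithm is at most $\log(1+4\alpha U^2)+c_\alpha\Delta/\alpha$. If $U=0$, then (6) gives $R_T(u)\le1$ directly. Finally, the instances enter the algorithm only through the invariant numbers $z_{t,s}$. This proves our main result.

**Theorem 7.** *For every $\alpha>1$, Algorithm 2 is scale-invariant. For every data sequence, every $T$ and every $u\in\mathbb R^d$,*

$$
\mathrm{regret}_T(u)\le\|u\|_{S_T}\sqrt{\alpha\log\big(1+4\alpha\|u\|_{S_T}^2\big)+c_\alpha\,\gamma_T(u)\log\Big(1+\frac{\Gamma_T}{\gamma_T(u)}\Big)}+1,
$$

*where $c_\alpha=2\alpha(\alpha+219)/(\alpha-1)$.*

For fixed $\alpha$, this matches Theorem 5 up to a constant factor whenever $U\ge8$ and $6\le\bar\gamma\le\bar\Gamma$.

We have not optimized $c_\alpha$, and it is large. The constants of earlier bounds can nevertheless be kept. Add the predictions of Algorithm 2 to those of Kotłowski's algorithm, and feed both the same $g_t$. Each has $R_T(0)\le1$, so the sum achieves the smaller of (1) and Theorem 7, plus $1$. The same device combines our bound with the gradient-adaptive bounds of Section 1.1.

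Lemma 6 also gives an invariant self-normalized inequality. Suppose $x_t$ is predictable and $g_t\in[-1,1]$ is a martingale difference sequence. Then $W_t$ is a nonnegative martingale with $W_0=1$. By Ville's inequality, with probability at least $1-\delta$, simultaneously for all $T$ and $u$,

$$
\Big|\sum_{t\le T}g_tx_t^\top u\Big|\le\|u\|_{S_T}\sqrt{2\alpha\log(2/\delta)+c_\alpha\Delta}.
$$

**Efficient implementation.** A rank-one update of $S_t^\dagger$ costs $O(d^2)$ (see Kotłowski, 2017). The numbers $z_{t,s}$ then cost $O(td)$, and each copy costs $O(t)$. Algorithm 2 thus uses $O(d^2+td+t\log t)$ arithmetic operations in trial $t$. For long sequences one can instead assign a single vector learner to each dyadic block of instances. Appendix E proves the following.

**Theorem 8.** *There is a scale-invariant algorithm that uses $O(d^2\log(t+1))$ time and memory in trial $t$ and satisfies, for all $u$ and $T\ge2$,*

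$$
R_T(u)\le1+O\Big(U\sqrt{\gamma\,\big(d+\log T+\log(1+U)\big)}\;\log T\Big).
$$

## 5. Independence of the Instance Lengths

Since $\gamma\ge1$ and $\Gamma_T\le T$, we always have $\Delta\le\gamma\log(1+T)$. We now bound $\gamma$ using only the directions $\bar x_t=x_t/\|x_t\|$ of the nonzero instances. The algorithm need not know which of the conditions below hold, or with what parameters. By invariance, it is enough that they hold after some invertible linear map.

**Theorem 9.** *The following hold for every comparator and arbitrary instance lengths.*

*(a) If the instances lie on $N$ lines through the origin, then $\gamma_T(u)\le4N$.*

*(b) If every matrix whose columns are linearly independent directions $\bar x_t$ has smallest singular value at least $1/\kappa$, then*

$$
\gamma_T(u)\le2+4r^2\log(1+\kappa^4T^3).
$$

*(c) If $\sum_{t\in K}\bar x_t\bar x_t^\top\succeq\kappa^{-2}I$ for every set $K$ of $k$ trials with nonzero instances, then*

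$$
\gamma_T(u)\le2+4k+2d\log(1+\kappa^4T^3).
$$

The proof is in Appendix F. For fixed $\alpha$ and $T\ge2$, part (b) and Theorem 7 give

$$
\mathrm{regret}_T(u)\le1+O\Big(U\sqrt{\log(1+U)+r^2\log(\kappa T)\log T}\Big).
$$

This is a counterpart of (1)–(2) in which the norms of the instances have disappeared from the overhead. Some condition on the directions must remain, by Theorem 5. The number $\kappa$ is akin to the condition measures that control weighted least squares uniformly over the weights (Vavasis and Ye, 1996).

**Random directions with adversarial lengths.** Let $v_1,\dots,v_T$ be random unit vectors such that

$$
\Pr\big(|v_t^\top w|\le a\mid v_1,\dots,v_{t-1}\big)\le La
$$

for all unit $w$ and all $a>0$. Independent uniform directions satisfy this with $L=\sqrt d$. Let $x_t=c_tAv_t$, where $A$ is invertible and the scalars $c_t$ may be chosen after seeing all the directions.

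Take $k=2d$, $\kappa=12L^2T^2/\delta$, and a $(1/\kappa)$-net of the sphere with at most $(3\kappa)^d$ points. If condition (c) fails for the $v_t$, then some net point $w$ has $|v_t^\top w|\le2/\kappa$ on $2d$ trials. This has probability at most

$$
(3\kappa)^d\,T^{2d}\,(2L/\kappa)^{2d}=\delta^d\le\delta .
$$

So with probability at least $1-\delta$ we have $\gamma_T(u)=O(d\log(2LT/\delta))$, for all comparators and all lengths at once.

**A separation.** The improvement concerns the actual regret, and not only its upper bounds. Let $d=2$ and $T=2n+1$, and use linear losses. Put $x_1=M\cdot(1,-1)$ with $M$ large, and $g_1=0$. For $i=1,\dots,2n$ put

$$
x_{i+1}=2^{\min\{i,n\}}(1,1),\qquad g_{i+1}=\begin{cases}-1,&i\le n,\\-1/2,&i>n.\end{cases}
$$

The comparator $u=2^{-n-1}(1,1)$ has loss at most $-n/2$ and $U^2\le n+2$. By Theorems 7 and 9(a), Algorithm 2 has regret $O(\sqrt{T\log T})$ against it, for every $M$.

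Both algorithms of Kotłowski (2017) have regret $\Omega(T)$ here. The coordinate-wise one divides its $i$-th weight by $\sum_{s\le t}x_{s,i}^2\ge M^2$, and its predictions tend to $0$ as $M\to\infty$. The fully invariant one satisfies

$$
|\hat y_t|\le\sqrt{q_t}\,e^{(q_t-\Gamma_{t-1})/(2\alpha)},\qquad q_t=h_{t-1}^\top S_t^\dagger h_{t-1},\quad h_t=-\sum_{s\le t}g_sx_s .
$$

For $2\le t\le n+1$ we have $q_t\le1$ and $\Gamma_{t-1}\ge3(t-2)/4$. For $t=n+1+l$ with $1\le l\le n$, we have $q_t\le(2+l/2)^2/(1+l)\le4+n/4$ and $\Gamma_{t-1}\ge3n/4$. Hence $\sum_t|\hat y_t|=O(1)$, and the regret is at least $n/2-O(1)$.

## 6. Conclusions

The overhead $\Gamma_T$ of fully scale-invariant online learning can be replaced by $\gamma\log(1+\Gamma_T/\gamma)$, and this is optimal up to a constant factor. The key step is a decomposition over instances, in which every scalar subproblem knows its own scale from the start. As a consequence, a single invariant algorithm tolerates arbitrary instance lengths whenever the directions are few, well conditioned, or random.

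Two questions remain open. The first is whether the exact rate of Theorem 7 can be achieved in nearly $O(d^2)$ time per trial. The second is whether it can be achieved with the comparator measured through the gradients instead of the instances.

## Appendix A. Proof of Lemma 1

Let $X_t$ be the matrix with rows $x_1^\top,\dots,x_t^\top$. Then $P_t=X_tS_t^\dagger X_t^\top$ is the orthogonal projector onto the column space of $X_t$, and $(z_{t,s})_{s\le t}$ is its last row. Replacing $X_t$ by $X_tA^\top$ preserves the column space, which proves invariance.

Part (i) is the last coordinate of $P_tX_tu=X_tu$. Part (ii) is the last diagonal entry of $P_t^2=P_t$, and it implies $\lambda_t^2\le\lambda_t$.

For (iii), let $t>\tau$, so that $v\in\mathrm{range}(S_{t-1})$. Substituting $w=S_t^\dagger v$ into (4) for $S_{t-1}=S_t-x_tx_t^\top$ gives

$$
v^\top S_{t-1}^\dagger v\ge v^\top S_t^\dagger v+(x_t^\top S_t^\dagger v)^2 .
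$$

Summing over $t>\tau$ proves the first claim. Taking $\tau=s$ and $v=x_s$, and adding $z_{s,s}^2=\lambda_s^2\le\lambda_s$, proves the second. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Lemma 2.** The objective is concave, and its maximizer $x$ satisfies $a=(cx/\alpha)e^{x^2/(2\alpha)}$. With $y=x^2/\alpha$, this gives $\alpha a^2/c^2=ye^y\ge e^y-1$. So $x^2\le\alpha\log(1+\alpha a^2/c^2)$, and the maximum is at most $ax$. ∎

**Lemma 3.** We need the standard inequality

$$
e^{-y}\le e^{y^2}-y\qquad(y\in\mathbb R). \tag{7}
$$

For $y\ge-1$ it follows from $e^{-y}\le1-y+y^2$. For $y<-1$ it follows from $e^{-y}\le e^{y^2}$.

Let $V_t=\sum_{q\le t}\zeta_q\zeta_q^\top$ and $\xi\sim N(0,I_n)$. Gaussian integration gives

$$
\mathbb E\,e^{\xi^\top m-\xi^\top V_t\xi}=(\det B_t)^{-1/2}\exp\big(\tfrac12m^\top B_t^{-1}m\big). \tag{8}
$$

Differentiating in $m$ shows that $b_t=\epsilon_t\,\mathbb E\big[(\xi^\top\zeta_t)\,e^{\xi^\top m_{t-1}-\xi^\top V_t\xi}\big]$. Define the potential

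$$
\Phi_t=\mathbb E\big[(e^{\xi^\top m_t}-1)\,e^{-\xi^\top V_t\xi}\big]=\mathbb E\big[(\cosh(\xi^\top m_t)-1)\,e^{-\xi^\top V_t\xi}\big]\ge0 .
$$

The two forms agree because $\xi$ is symmetric, and $\Phi_0=0$.

Write $y=g_t\xi^\top\zeta_t$ and $\mu=\xi^\top m_{t-1}$. By (7),

$$
e^{\mu-y}-1\le-ye^{\mu}+(e^\mu-1)e^{y^2}+(e^{y^2}-1).
$$

Multiply by $e^{-\xi^\top V_t\xi}$ and take expectations. The left side becomes $\Phi_t$. Since $|g_t|\le1$, we have $y^2-\xi^\top V_t\xi\le-\xi^\top V_{t-1}\xi\le0$. The three terms on the right are handled as follows.

- The first equals $-g_tb_t/\epsilon_t$.
- In the second, the factor $e^{y^2-\xi^\top V_t\xi}$ is even in $\xi$. We may therefore replace $e^\mu-1$ by $\cosh\mu-1\ge0$, and the term is at most $\Phi_{t-1}$.
- In the third, $e^{y^2}-1\le y^2e^{y^2}$, so the term is at most $\mathbb Ey^2=g_t^2\|\zeta_t\|^2$.

Thus $g_tb_t\le\epsilon_t(\Phi_{t-1}-\Phi_t)+\epsilon_tg_t^2\|\zeta_t\|^2$. Since $\epsilon_t$ is nonincreasing and $\Phi_t\ge0$, summing gives

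$$
\sum_{t\le T}g_t(b_t-\zeta_t^\top a)\le\|a\|\,\|m_T\|-\epsilon_T\Phi_T+\sum_{t\le T}\epsilon_tg_t^2\|\zeta_t\|^2 .
$$

By (8) and $B_T\preceq3I$, we have $\Phi_T\ge3^{-n/2}(e^{\|m_T\|^2/6}-1)$. Lemma 2 with $\alpha=3$ and $c=3^{-n/2}\epsilon_T$ completes the proof. ∎

## Appendix C. Proof of Theorem 5

**Part (a).** The adversary writes the predictions it wants, one after another, into the digits of a single coordinate of the comparator. This is the usual bisection argument for thresholds, applied here to a sparse digit sequence.

*Parameters.* Let $k=\lfloor\bar\gamma/6\rfloor\ge\bar\gamma/12$. Let $m\ge1$ be the largest integer with $km2^{m-1}\le\bar\Gamma$. By maximality,

$$
4^m\ge(m+1)2^m>\bar\Gamma/k\ge6\bar\Gamma/\bar\gamma\ge1+\bar\Gamma/\bar\gamma .
$$

Since $12\log4<17$, it follows that

$$
km\ge\tfrac1{17}\,\bar\gamma\log(1+\bar\Gamma/\bar\gamma). \tag{9}
$$

*The sequence.* There are $k$ stages. Each stage has $n=2^{m-1}$ blocks, and each block has $m$ trials. So $\Gamma_T\le T=kmn\le\bar\Gamma$.

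Draw the $g_t$ as independent uniform signs, and let $G_i$ be the sum of $-g_t$ over block $i$. In each stage, select the first block with $|G_i|=m$, or the last block if there is none. For a selected block let $a_i$ be the sign of $G_i$, with $a_i=1$ if $G_i=0$. For all other blocks let $a_i=0$. The value $a_i$ is known when block $i$ ends.

Let $Q=10T+1$. Throughout block $i$ the instance is $v_i$, where

$$
v_1=e_2,\qquad v_{i+1}=Q(v_i-a_ie_1).
$$

Each instance depends only on earlier signs, so every algorithm has expected cumulative loss $0$.

*The comparator.* Let $u_0=e_1+\big(\sum_ia_iQ^{1-i}\big)e_2$. By induction, $v_i^\top u_0=\sum_{l\ge i}a_lQ^{i-l}$, and hence $|v_i^\top u_0-a_i|\le1/(Q-1)=1/(10T)$. The vector of predictions of $u_0$ is therefore within $\ell_1$ distance $0.1$ of the vector that equals $a_i$ on block $i$. The latter has exactly $km$ nonzero entries, all equal to $\pm1$. Consequently,

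$$
0.9\sqrt{km}\le\|u_0\|_{S_T}\le1.1\sqrt{km}.
$$

By (4), the $j$-th trial of a block has leverage at most $1/j$. Hence

$$
\sum_t\sqrt{\lambda_t}\,|x_t^\top u_0|\le2k\sqrt m+0.1\le2.1\,k\sqrt m ,
$$

and $\gamma_T(u_0)\le(2.1/0.9)^2k\le6k\le\bar\gamma$. So $u=Uu_0/\|u_0\|_{S_T}$ is admissible for every outcome of the signs.

*The regret.* Let $Z$ be the number of stages that contain a block with $|G_i|=m$. Each block has this property independently with probability $1/n$, so $\mathbb EZ\ge(1-1/e)k$. Since $a_iG_i\ge0$ for all $i$, we have $-\sum_tg_tx_t^\top u_0\ge mZ-0.1$. Therefore

$$
\mathbb E\,\mathrm{regret}_T(u)\ge U\Big(\frac{(1-1/e)km}{1.1\sqrt{km}}-\frac{0.1}{0.9\sqrt{km}}\Big)\ge0.46\,U\sqrt{km}.
$$

Some outcome attains at least this value. The claim follows from (9), because $0.46/\sqrt{17}>0.1$.

**Part (b).** Let $n=\lfloor\log_2U\rfloor-2\ge1$ and $T=2n$, and let $x_t=e_1$ for all $t$. Set $g_t=0$ for $t\le n$ and $g_t\in\{-1,1\}$ afterwards. Then $\lambda_t=1/t$, so $\Gamma_T\le1$. The comparator $u=Ue_1/\sqrt{2n}$ has norm $U$ and $\gamma_T(u)\le4$, so it is admissible.

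By assumption, $1-\sum_tg_t\hat y_t$ is nonnegative on all $2^n$ sign sequences. Its average over them is $1$, so it never exceeds $2^n\le U/4$. When all signs equal $-1$, the regret is therefore at least

$$
U\sqrt{n/2}-U/4\ge0.45\,U\sqrt n .
$$

Since $\log_2U<n+3\le4n$, this is at least $\frac14U\sqrt{\log U}$. ∎

## Appendix D. Proof of Lemma 6

The claim is unchanged when $u$ is multiplied by a nonzero scalar, so assume $U=1$ and $H\ge0$. Let

$$
K=1+\Gamma_T/\gamma,\qquad j=\lfloor\log_2K\rfloor ,
$$

so that $\Delta=\gamma\log K$ and $K/2<2^j\le K$. We analyze copy $j$ and drop the superscript from $b_t^j$ and $\tilde g_t^j$.

*Reduction to Algorithm 1.* Consider the convex function $f_t(y)=g_ty+|g_t|\log\cosh y$. The map $g\mapsto-\log(1-g\tanh b)$ is convex on $[-1,1]$. It vanishes at $g=0$ and equals $gb+\log\cosh b$ at $g=\pm1$. Hence

$$
-\log(1-g_t\tanh b_t)\le f_t(b_t).
$$

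Moreover, $f_t'(b_t)=2\tilde g_t$, $|\tilde g_t|\le|g_t|$, and $f_t(y)\le g_ty+y^2/2$. For any $\rho\ge0$, convexity of $f_t$ gives

$$
f_t(b_t)\le\rho g_tp_t+\tfrac12\rho^2p_t^2+2\tilde g_t(b_t-\rho p_t).
$$

Sum over $t$, and apply Theorem 4 with derivatives $\tilde g_t$ and comparator $\rho u$. This yields

$$
\log W_T^j\ge\rho H-\frac{\rho^2}2-2\rho\sqrt{6\gamma\log\Big(1+\frac{5\rho^2}{\gamma\epsilon_T^2}\Big)}-2\sum_t\epsilon_tg_t^2\lambda_t . \tag{10}
$$

*The third term.* We have $\epsilon_T\ge\theta2^{-j}\ge\theta/K$. Using $1+K^2x\le K^2(1+x)$ for $x\ge0$,

$$
\gamma\log\Big(1+\frac{5\rho^2}{\gamma\epsilon_T^2}\Big)\le2\Delta+\frac{5\rho^2}{\theta^2}.
$$

The inequality $2\rho\sqrt X\le6\rho^2/\theta+\theta X/6$, with $X=12\Delta+30\rho^2/\theta^2$, bounds the third term of (10) in absolute value by $11\rho^2/\theta+2\theta\Delta$.

*The fourth term.* Since $\epsilon_t\le\theta(2^{-j}+t^{-2})$ and $g_t^2\lambda_t\le1$,

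$$
\sum_t\epsilon_tg_t^2\lambda_t\le\theta\big(2^{-j}\Gamma_T+\min\{2,\Gamma_T\}\big).
$$

Here $2^{-j}\Gamma_T\le2\Gamma_T/K=2\gamma(1-1/K)\le2\Delta$. Also $\min\{2,\Gamma_T\}\le2\log(1+\Gamma_T)\le2\Delta$, where the last step uses $\gamma\ge1$. So the fourth term of (10) is at most $8\theta\Delta$ in absolute value.

*Conclusion.* By the choice of $\theta$, we have $\frac12+\frac{11}\theta=\frac\alpha2$. Taking $\rho=H/\alpha$,

$$
\log W_T^j\ge\rho H-\frac{\alpha\rho^2}2-10\theta\Delta=\frac{H^2}{2\alpha}-10\theta\Delta .
$$

Finally, $W_T\ge2^{-j-1}W_T^j$ and $2^{-j}\ge1/K=e^{-\Delta/\gamma}\ge e^{-\Delta}$. Since $10\theta+1=c_\alpha/(2\alpha)$, the lemma follows. ∎

## Appendix E. Proof of Theorem 8

*Blocks.* For $\tau\ge1$, let $n_\tau$ be the largest power of two dividing $\tau$, and let $I_\tau=\{\tau-n_\tau+1,\dots,\tau\}$. Call $\tau$ *active* in the trials $\tau<t\le\tau+n_\tau$.

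The indices active in trial $t$ are the nonzero numbers obtained from $t-1$ by clearing a (possibly empty) suffix of its binary digits. There are at most $1+\log_2t$ of them, and their blocks partition $\{1,\dots,t-1\}$. With $v_\tau=\sum_{s\in I_\tau}p_sx_s$, Lemma 1(i) becomes

$$
p_t=\lambda_tp_t+\sum_{\tau\text{ active}}x_t^\top S_t^\dagger v_\tau . \tag{11}
$$

*The algorithm.* Let $C_\tau$ be a $d\times d$ matrix with $C_\tau C_\tau^\top=S_\tau$. While $\tau$ is active, run the learner of Lemma 3 in $\mathbb R^d$ on the inputs $\zeta_t=C_\tau^\top S_t^\dagger x_t$, with the constant parameter $1/(2d\tau^2)$. Predict the sum of the outputs of the active learners.

The hypothesis of Lemma 3 holds. Indeed, by Lemma 1(iii), for every $a\in\mathbb R^d$,

$$
\sum_{t>\tau}(\zeta_t^\top a)^2\le a^\top C_\tau^\top S_\tau^\dagger C_\tau a\le\|a\|^2 .
$$

In particular, $\sum_t\|\zeta_t\|^2\le d$.

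*Regret.* Compare learner $\tau$ with $a_\tau=C_\tau^\dagger v_\tau$. Since $v_\tau\in\mathrm{range}(C_\tau)$, we have $\zeta_t^\top a_\tau=x_t^\top S_t^\dagger v_\tau$. By the triangle inequality and (4),

$$
\|a_\tau\|=\sqrt{v_\tau^\top S_\tau^\dagger v_\tau}\le\sum_{s\in I_\tau}\sqrt{\lambda_s}\,|p_s|\le\sqrt T\,U .
$$

Each trial belongs to at most one block of each length, so $\sum_{\tau<T}\|a_\tau\|\le(1+\log_2T)\Lambda$. The additive terms of Lemma 3 sum to at most $\sum_\tau1/(2\tau^2)\le1$. The terms $\lambda_tp_t$ in (11) contribute at most $\Lambda$. Altogether,

$$
R_T(u)\le1+\Lambda+(1+\log_2T)\,\Lambda\sqrt{3\log\big(1+4\cdot3^{d+1}d^2T^5U^2\big)} .
$$

Substituting $\Lambda=U\sqrt\gamma$ gives the stated bound.

*Invariance.* The predictions in Lemma 3 are unchanged by orthogonal maps of the inputs, so they depend on the inputs only through their inner products. These equal $\zeta_t^\top\zeta_q=\sum_{s\le\tau}z_{t,s}z_{q,s}$, which is invariant by Lemma 1.

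*Cost.* A triangular factor $C_t$ can be updated in $O(d^2)$ time by Givens rotations. Each active learner stores its own $C_\tau$, and maintains $m_t$, $B_t^{-1}$ and $\det B_t$ in $O(d^2)$ time by rank-one updates. ∎

## Appendix F. Proof of Theorem 9

We may assume $U>0$.

**Part (a).** Consider the nonzero instances on one line, written as $x_t=c_tv$. Let $D_t$ be the sum of $c_s^2$ over these trials up to time $t$. By (4), $\lambda_t\le c_t^2/D_t$. The line therefore contributes to $\Lambda$ at most

$$
|v^\top u|\sum_t\frac{c_t^2}{\sqrt{D_t}}\le2|v^\top u|\sqrt{D_T}.
$$

The right side is twice the Euclidean norm of the comparator's predictions on that line. The Cauchy–Schwarz inequality over the $N$ lines gives $\Lambda\le2\sqrt N\,U$.

**Preliminaries for (b) and (c).** Let $J=\{t:|p_t|\ge U/T\}$. The trials outside $J$ contribute at most $U$ to $\Lambda$. Those in $J$ contribute at most $U(\sum_{t\in J}\lambda_t)^{1/2}$. Hence

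$$
\gamma\le2+2\sum_{t\in J}\lambda_t. \tag{12}
$$

We also use the elliptical potential lemma (Hazan et al., 2007, Lemma 11). If $v_1,\dots,v_n$ have norm at most $R$ and span a space of dimension at most $r$, then for every $\mu>0$,

$$
\sum_{i=1}^nv_i^\top\Big(\mu I+\sum_{l\le i}v_lv_l^\top\Big)^{-1}v_i\le r\log\Big(1+\frac{nR^2}{\mu}\Big). \tag{13}
$$

**Part (b).** Take any set of instances of length at least $\nu>0$. Let $E$ be their span and $P_E$ the orthogonal projector onto it. Choosing a basis of $E$ among these instances shows that

$$
\sum x_sx_s^\top\succeq(\nu/\kappa)^2P_E, \tag{14}
$$

where the sum is over the set.

For $t\in J$, let $E_t$ be the span of all instances $x_s$, $s\le T$, with $\|x_s\|\ge\|x_t\|$. Since $x_t\in E_t$, inequality (14) gives

$$
U/T\le|p_t|\le\|x_t\|\,\|P_{E_t}u\|\le\kappa U. \tag{15}
$$

The spaces $E_t$ form a chain of nonzero subspaces of $\mathrm{range}(S_T)$, so they take at most $r$ values. Partition $J$ into groups according to these values. By (15), the lengths within one group lie in an interval $[\nu,\kappa T\nu]$.

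For $t$ in such a group, let $S_t'$ be the sum of $x_sx_s^\top$ over the trials $s\le t$ of the group. By (14), its nonzero eigenvalues are at least $\mu=\nu^2/\kappa^2$. Therefore

$$
\lambda_t\le x_t^\top(S_t')^\dagger x_t\le2x_t^\top(\mu I+S_t')^{-1}x_t .
$$

By (13), the leverage scores in the group sum to at most $2r\log(1+\kappa^4T^3)$. Summing over the groups and using (12) proves (b).

**Part (c).** If $|J|\le2k$, the claim follows from (12). Otherwise, let $J_1$ index $k$ longest instances in $J$, and let $\nu$ be the smallest length among them. The assumption gives $U\ge\nu\|u\|/\kappa$. Thus every $t\in J$ has

$$
\|x_t\|\ge\frac{U}{T\|u\|}\ge\frac{\nu}{\kappa T}.
$$

Let $J_2$ consist of the $k$ earliest trials of $J\setminus J_1$, and let $J_3=J\setminus(J_1\cup J_2)$. Applying the assumption to $J_2$ gives $\sum_{s\in J_2}x_sx_s^\top\succeq\mu I$ with $\mu=\nu^2/(\kappa^4T^2)$. So every $t\in J_3$ satisfies

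$$
\|x_t\|\le\nu,\qquad S_t\succeq\mu I+\sum_{s\in J_3,\ s\le t}x_sx_s^\top .
$$

By (13), $\sum_{t\in J_3}\lambda_t\le d\log(1+\kappa^4T^3)$. The trials in $J_1\cup J_2$ add at most $2k$, and (12) completes the proof. ∎
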